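# On JEPA Isotropy with a Learned Teacher: A Geometric-Mean Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what the loss of a Joint-Embedding Predictive Architecture (JEPA) optimizes when its teacher is learned, nonlinear, and constrained to an isotropic Gaussian embedding. Two results hold for every data distribution and every embedding dimension $d$. First, the residual covariance of an optimal teacher has condition number below a universal constant, so Gaussian isotropy forces an approximate form of predictive isotropy. Whitening gives no such guarantee. Second, the optimal risk equals the least attainable *geometric* mean of the residual spectrum up to a universal factor, whenever that mean is at least $e^{-d}$. Both results come from explicit spiral maps that preserve the Gaussian law and move predictability between coordinates. For Gaussian latents we prove a sharp determinantal inequality. It fixes the optimal risk up to a universal factor for every spectrum, and it shows that a log-determinant loss recovers the most predictable latents linearly. For spiked spectra in high dimension the factor tends to one, and predictive isotropy at an explicit level is necessary and sufficient for optimality.

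## 1 Introduction

We study the population risk of JEPA [1] when the target embedding is itself optimized. Lin, Liu and Hu [2] analyze linear JEPA with a frozen teacher. They single out *predictive isotropy*, a flat covariance spectrum of the prediction, as the condition that optimizes the excess risk at a fixed oracle risk. In their model the predictor can undo any invertible change of the context embedding, which they call a *gauge*. Whitening and the Gaussian constraint of LeJEPA [3] then become two interchangeable gauge choices. They leave adaptive teachers and nonlinear features open.

A learned teacher changes the problem. A gauge now acts on the *target*, so it changes the oracle risk, and the predictive spectrum becomes an outcome of training. Under whitening, the optimum solves a classical eigenproblem [4]. Under the Gaussian constraint it has been identified in special worlds, notably those where the whitened optimum is already Gaussian [5, 6]. We ask:

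(Q1) Does predictive isotropy still govern optimality for a learned teacher and arbitrary data?

(Q2) Which quantity determines the optimal risk under the Gaussian constraint?

(Q3) Are whitening and Gaussian isotropy still interchangeable?

Let $\Sigma(f)$ be the covariance of the prediction error for a teacher $f$ with embedding law $N(0,I_d)$. We answer (Q1) by showing that every optimal $f$ satisfies $\lambda_{\max}(\Sigma(f))\le 3000\,\lambda_{\min}(\Sigma(f))$ (Theorem 3.2). We answer (Q2) with a geometric-mean law,

$$\underbrace{\inf_f\ \tfrac1d\operatorname{tr}\Sigma(f)}_{\text{optimal JEPA risk}}\ \asymp\ \underbrace{\inf_f\ \det\Sigma(f)^{1/d}}_{\text{optimal geometric risk}},$$

which holds with universal constants once the right side is at least $e^{-d}$ (Theorem 3.4). Neither result assumes a model for the data. For a fixed teacher the two means can be arbitrarily far apart, and we construct a gauge that closes the gap.

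We answer (Q3) in the negative. For Gaussian latents with canonical correlations $\rho_1\ge\rho_2\ge\cdots$, the right side equals $\prod_{i\le d}(1-\rho_i^2)^{1/d}$ exactly (Theorem 4.1). The optimal risks of linear, Gaussian and whitened teachers can differ pairwise by unbounded factors (Corollary 4.3).

**Contribution.**

- **Isotropy from Optimality.** A Gaussian embedding forces a well-conditioned residual at every optimum, for every data distribution (Theorem 3.2).
- **Geometric-Mean Law.** The squared loss and the determinant loss have the same optimal value up to a dimension-free factor (Theorem 3.4).
- **Sharp Inequality and Identifiability.** In Gaussian worlds the determinant loss is minimized by the leading canonical variates, however unequal their correlations (Theorem 4.1). This gives the optimal squared risk within a factor of $200$ (Theorem 4.2).
- **Exact Optimality Condition.** For spiked spectra we find the limiting optimal risk and characterize the optimal teachers by predictive isotropy (Theorem 4.4 and Corollary 4.5).

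**Roadmap.** Section 2 fixes the setting. Section 3 treats arbitrary data, and Section 4 treats Gaussian worlds. Section 5 closes the main text. Section A lists standard tools, Section B covers related work and limitations, and Section C contains the proofs.

## 2 Preliminaries

Let the context $X$ and the target $Y$ have any joint law on standard Borel spaces. We take $Y$ atomless, so that Gaussian embeddings exist. Write $\gamma_d=N(0,I_d)$, let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and give $\mathbb T=\mathbb R/\mathbb Z$ its arc distance. Logarithms are natural.

**Architecture.** A *teacher* is a measurable map $f$ with $f(Y)\in\mathbb R^d$ square-integrable. It is *whitened* if $f(Y)$ has mean zero and covariance $I_d$, and *Gaussian* if $f(Y)\sim\gamma_d$. The context encoder and predictor are unrestricted, so their best output is $P_f=\mathbb E[f(Y)\mid X]$.

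**Definition 2.1 (Risk and geometric risk).** The residual covariance of $f$ is $\Sigma(f)=\mathbb E\operatorname{Cov}(f(Y)\mid X)$, with eigenvalues $e_1\le\dots\le e_d$. Put

$$\mathcal R(f)=\tfrac1d\operatorname{tr}\Sigma(f),\qquad \Gamma(f)=\det\Sigma(f)^{1/d}.$$

Their infima over Gaussian teachers are $\mathcal R^\star$ and $\Gamma^\star$.

A whitened teacher has $\operatorname{Cov}(P_f)=I_d-\Sigma(f)$. Predictive isotropy in the sense of [2] is therefore the condition $e_1=e_d$, or equivalently $\mathcal R(f)=\Gamma(f)$. We measure departures from it by $e_d/e_1$.

**Definition 2.2 (Gaussian gauge).** A Gaussian gauge is a continuous injective map $G:\mathbb R^d\to\mathbb R^d$ that pushes $\gamma_d$ to $\gamma_d$.

**Remark 2.3 (Other architectures).** The proofs for Section 3 use only the joint law of $f(Y)$ and the predictor's input. They therefore cover three variants.

- *Shared encoder.* Condition on $f(X)$ in place of $X$. Since $G$ is injective, $G(f(X))$ carries the same information as $f(X)$.
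- *Several targets.* Draw one target at random and give its metadata to the predictor.
- *Prediction-side constraint*, as in the regularizer of [2]. If the prediction $P$ must have law $\gamma_d$ and the teacher is free, the best teacher is $\mathbb E[P\mid Y]$. This is our problem with $X$ and $Y$ exchanged.

## 3 Main Theory

Section 3.1 trades error between two coordinates. Section 3.2 balances all $d$ coordinates at a cost that does not grow with $d$.

### 3.1 Gaussian Isotropy Balances the Residual

A linear Gaussian gauge is orthogonal, so it cannot shrink any error. A nonlinear one can contract one coordinate everywhere while stretching another by a bounded amount.

**Lemma 3.1 (Spiral gauge).** There is a Gaussian gauge $S:\mathbb R^2\to\mathbb R^2$ such that, for all $(s,w)$ and $(s',w')$,

$$|S(s,w)-S(s',w')|^2\le 1400\,(s-s')^2+\tfrac{21}{40}(w-w')^2. \tag{3.1}$$

*Proof Sketch.* The coordinate $s$ travels along a logarithmic spiral, and $w$ fills the gap between consecutive turns. Section C.1 gives the construction and the bounds. □

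**Theorem 3.2 (Isotropy from optimality).** Let $d\ge2$. Every Gaussian teacher $f$ admits a Lipschitz Gaussian gauge $G$ with

$$\mathcal R(G\circ f)\le\mathcal R(f)-\frac{19}{40\,d}\,(e_d-3000\,e_1).$$

Consequently $e_d\le 3000\,e_1+3d\,(\mathcal R(f)-\mathcal R^\star)$, and every optimal teacher has $e_d\le3000\,e_1$.

*Proof.* Section C.2. □

At an optimum we thus have $(1-3000\,\mathcal R^\star)I_d\preceq\operatorname{Cov}(P_f)\preceq I_d$. A small average error makes *every* direction predictable, in any dimension.

**Remark 3.3 (Whitening does not suffice).** Let $Y=(B,N)$ with a uniform sign $B$ and an independent standard normal $N$. Let $X$ reveal $B$ with flip probability $\varepsilon$ and, independently, a Gaussian copy of $N$ with squared correlation $1/2$. On centered functions, the form $u\mapsto\mathbb E\operatorname{Var}(u(Y)\mid X)$ has lowest eigenvalues $4\varepsilon(1-\varepsilon)$ and $1/2$ when $\varepsilon$ is small. Every optimal whitened teacher with $d=2$ has these residual eigenvalues, and their ratio is unbounded as $\varepsilon\to0$.

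### 3.2 The Geometric-Mean Law

Theorem 3.2 leaves open the level at which the errors balance. Each use of the spiral gauge may lose a constant factor in the determinant, so iterating it does not identify that level. A second construction loses only one constant factor per coordinate, however uneven the spectrum is.

**Theorem 3.4 (Geometric-mean law).** Let $f$ be a Gaussian teacher, and let $g\in(0,1]$ satisfy $g\ge\Gamma(f)$. There is a smooth Gaussian gauge $G$ with

$$\mathcal R(G\circ f)\le1212\,g\Big(1+\frac{\log(1/g)}d\Big).$$

Hence, with the right side read as $0$ when $\Gamma^\star=0$,

$$\Gamma^\star\le\mathcal R^\star\le1212\,\Gamma^\star\Big(1+\frac{\log(1/\Gamma^\star)}d\Big). \tag{3.2}$$

*Proof.* Sections C.3 and C.4. □

**Remark 3.5 (What the loss optimizes).** For a Gaussian teacher, $-\frac12\log\det\Sigma(f)$ is the second-moment lower bound on the mutual information between $f(Y)$ and $X$ (Fact A.5). Let $\mathcal I^\star$ be its supremum. By (3.2), $\mathcal R^\star$ is within a universal factor of $\exp(-2\mathcal I^\star/d)$ whenever $\mathcal I^\star\le d^2/2$. Up to that factor, only the total of this information matters, and its distribution over directions does not.

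## 4 Predictive Isotropy in Gaussian Worlds

We now evaluate the law in the latent model of [5, 6]. Let $n\ge d$, let $X,N\sim\gamma_n$ be independent, and put

$$Y_i=\rho_iX_i+\sqrt{a_i}\,N_i,\qquad a_i=1-\rho_i^2,\qquad 1>\rho_1\ge\dots\ge\rho_n\ge0.$$

The observations may be arbitrary injective measurable functions of these latents, since teachers are unrestricted. Throughout this section,

$$g=(a_1\cdots a_d)^{1/d}.$$

LeJEPA's predictor-free loss uses the matrix $\frac12\mathbb E[(f(X)-f(Y))(f(X)-f(Y))^\top]$. By Fact A.3 this is $\Sigma(f)$ with each $a_i$ replaced by $1-\rho_i$. Every statement below about $\Sigma(f)$ therefore applies to that loss as well.

### 4.1 A Determinantal Inequality

**Theorem 4.1 (Determinantal inequality).** Every Gaussian teacher satisfies

$$e_1\cdots e_k\ \ge\ a_1\cdots a_k\qquad\text{for }k=1,\dots,d. \tag{4.1}$$

In particular $\Gamma^\star=g$. Suppose further that $a_d<1$, and that either $n=d$ or $a_d<a_{d+1}$. Then $\Gamma(f)=g$ if and only if $f(Y)=Q(Y_1,\dots,Y_d)^\top$ almost surely for an orthogonal matrix $Q$.

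*Proof.* Section C.5. □

The case $k=1$ is Gebelein's maximal-correlation inequality [7], and the case $k=n$ follows from data processing. Between them, data processing gives only the product of all $n$ values $a_i$, which can vanish as $n$ grows. Inequality (4.1) shows that no nonlinear combination of weaker latents can lower the determinant.

The equality case is an identifiability theorem. Under the Gaussian constraint, minimizing $\log\det\Sigma(f)$ recovers the $d$ most predictable latents up to rotation. It needs no bound on the spread of their correlations, and the embedding may be narrower than the world.

### 4.2 The Optimal Risk

In a Gaussian world the logarithmic term of (3.2) disappears, and one gauge controls all directions at once.

**Theorem 4.2 (Optimal risk for every spectrum).** There is a smooth Gaussian gauge $G$ such that $f(Y)=G(Y_1,\dots,Y_d)$ has $\Sigma(f)\preceq200\,g\,I_d$. Hence

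$$g\le\mathcal R^\star\le200\,g .$$

*Proof.* Section C.6. □

**Corollary 4.3 (Separation of the recipes).** Let $n=d=2$ and $(a_1,a_2)=(2\varepsilon^2,\frac12)$ with $0<\varepsilon\le\frac12$. The optimal risk is at least $\frac14$ over linear whitened teachers, lies in $[\varepsilon,200\varepsilon]$ over Gaussian teachers, and is at most $3\varepsilon^2$ over all whitened teachers.

*Proof.* Linear whitened teachers have risk $(a_1+a_2)/2$. The second claim is Theorem 4.2. The whitened teacher $(Y_1,(Y_1^2-1)/\sqrt2)$ has risk at most $(a_1+2a_1)/2$ by Fact A.3. □

### 4.3 Optimality Condition

The lower bound $g$ is asymptotically exact when few latents have error below $g$.

**Theorem 4.4 (Sharp constant for spiked spectra).** Let $k=\#\{i\le d:a_i<g\}$ and $\Delta=2+2k\log d+\sqrt d$. Then

$$\sqrt g\le\sqrt{\mathcal R^\star}\le\sqrt g+4\sqrt{\Delta/d}.$$

*Proof.* Section C.7. □

**Corollary 4.5 (Predictive isotropy characterizes optimality).** Consider Gaussian worlds with $d\to\infty$, $k\log d=o(d)$, and $g$ bounded away from zero. Then $\mathcal R^\star/g\to1$. A sequence of Gaussian teachers satisfies $\mathcal R(f)/\mathcal R^\star\to1$ if and only if

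$$\tfrac1d\,\big\|\operatorname{Cov}(P_f)-(1-g)I_d\big\|_*\to0,$$

where $\|\cdot\|_*$ is the nuclear norm.

*Proof.* Section C.8. □

For example, take $a_1=4^{-d}$ and any $a_2,\dots,a_d\in[\frac14,1]$. Then $k=1$ and $g\ge\frac1{16}$. The spectrum of the data may be far from flat, yet every asymptotically optimal teacher has an asymptotically flat predictive spectrum.

## 5 Concluding Remarks

Once the teacher is learned, a Gaussian gauge can transfer predictability from one direction to another. This freedom balances the residual at every optimum (Theorem 3.2) and ties the optimal risk to a determinant (Theorem 3.4), whatever the data. In Gaussian worlds that determinant has a closed form and is minimized by the linear latents (Theorem 4.1), although the squared loss can prefer a nonlinear teacher by an unbounded factor (Corollary 4.3). Predictive isotropy, introduced in [2] as a condition on the excess risk, thus also governs the oracle risk.

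# Appendix

## A Supplementary Theoretical Backgrounds

### A.1 Standard Gaussian Facts

The first three facts can be found in [8].

**Fact A.1 (Isoperimetry).** Let $N\sim\gamma_n$ and let $u$ be $L$-Lipschitz. If $\mathbb P(u(N)\le x)=\Phi(s)$, then $\mathbb P(u(N)\le x+Lt)\ge\Phi(s+t)$ for all $t\ge0$.

**Fact A.2 (Poincaré inequality).** If $V\sim N(\mu,A)$ and $u$ is smooth with $u(V)\in L^2$, then $\operatorname{Var}u(V)\le\mathbb E[\nabla u(V)^\top A\,\nabla u(V)]$.

**Fact A.3 (Mehler's formula).** In the model of Section 4, the orthonormal Hermite polynomials satisfy $\mathbb E[H_\alpha(Y)\mid X]=\prod_i\rho_i^{\alpha_i}H_\alpha(X)$. Thus $f=\sum_\alpha f_\alpha H_\alpha$ has

$$\Sigma(f)=\Sigma_a(f):=\sum_\alpha\Big(1-\prod_i(1-a_i)^{\alpha_i}\Big)f_\alpha f_\alpha^\top .$$

**Fact A.4 (Transport [9, 10]).** If $V\sim\mu$ and $\mathrm{KL}(\mu\|\gamma_n)<\infty$, there is a measurable map $T$ with $T(V)\sim\gamma_n$ and $\mathbb E|T(V)-V|^2\le2\,\mathrm{KL}(\mu\|\gamma_n)$.

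**Fact A.5 (Determinant bound, e.g. [11]).** If $U\sim\gamma_k$ and $Z$ is any random variable, their mutual information is at least $-\frac12\log\det\mathbb E\operatorname{Cov}(U\mid Z)$.

### A.2 Useful Lemmas

If $U'$ is a conditionally independent copy of $U$ given $X$, then every $G$ with $G(U)\in L^2$ satisfies

$$\operatorname{tr}\mathbb E\operatorname{Cov}(G(U)\mid X)=\tfrac12\,\mathbb E|G(U)-G(U')|^2. \tag{A.1}$$

**Lemma A.6 (Two profiles).** The functions $\iota(u)=\varphi(\Phi^{-1}(u))$ and $J(u)=u\sqrt{2\log(1/u)}$ are concave on $[0,1]$, and $\iota(u)=\iota(1-u)\le J(u)$.

*Proof.* We have $\iota'=-\Phi^{-1}$ and $J'=\ell-1/\ell$, where $\ell=\sqrt{2\log(1/u)}$. Both derivatives are decreasing in $u$. The symmetry of $\iota$ follows from that of $\varphi$. For $N\sim\gamma_1$, let $u=\mathbb P(N>z)$ and $\mu=\mathbb E[N\mid N>z]=\iota(u)/u$. Jensen's inequality gives $e^{\mu^2}\le\mathbb E[e^{\mu N}\mid N>z]\le e^{\mu^2/2}/u$, so $\mu\le\ell$. □

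## B Related Works and Discussion

**Optima of Gaussian-constrained JEPA.** Klindt, LeCun and Balestriero [5] prove linear recovery in Gaussian worlds with equal correlations and $d=n$. Nicollier et al. [12] study other latent geometries. Wang and Gao [6] allow unequal correlations. They obtain global recovery when $\rho_1^2<\rho_n$, and they show by a second variation that measure-preserving deformations destabilize the linear map when the spread is large. This is the closest precedent for our use of nonlinear gauges. They restore recovery by requiring *joint* Gaussianity of the two embeddings and an information-preserving encoder.

Our results give the global optimal value, up to a universal factor, for every spectrum. Theorem 4.1 obtains recovery from the marginal constraint alone and allows $d<n$. Section 3 needs no latent model.

**Prediction and information.** Levy, Lidayan and Goldberg [13] equate the squared loss with predictive information by assuming that each encoder's error is Gaussian with a single variance. Theorem 3.4 makes no assumption on the errors, and it concerns the second-moment bound on information. Painsky and Tishby [14] maximize a two-sided version of that bound over embeddings with Gaussian marginals. They bound it through the whitened problem of [4] and compute local optima. Corollary 4.3 shows that, for our risk, relaxing to whitening can lose an unbounded factor.

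**Sources of the techniques.** The gauge viewpoint and predictive isotropy are from [2]. Exchanging resolution between dimensions along a winding curve goes back to Shannon [15], and spirals are standard in analog coding [16]. Kochman and Zamir [17] match unequal Gaussian spectra with modulo-lattice maps in a communication problem. Our gauges must in addition preserve the Gaussian law exactly, tolerate arbitrary errors, and have constants independent of $d$. Section C.4 iterates the Box–Muller transform [18]. Section C.7 uses Wyner's soft covering [19] in the relative-entropy form of [20].

**Limitations.** All results concern population risk, an exact Gaussian constraint, and global optimization over an unrestricted teacher. They do not describe moving-average teachers, finite-batch SIGReg, or whether gradient descent finds these gauges. The constants are large and not optimized. The constant $3000$ cannot be reduced below $2$: for $n=d=2$, Fact A.3 shows that the linear teacher is optimal whenever $a_2<2a_1-a_1^2$. Theorem 3.2 bounds the conditioning of the residual, which controls that of the prediction only when the risk is small. We do not know whether the logarithmic term in (3.2) is necessary.

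## C Proofs of Main Text

### C.1 Proof of the Spiral Gauge

*Proof of Lemma 3.1.* Identify $\mathbb R^2$ with $\mathbb C$ and put $b=\sqrt2$.

*Construction.* Write a $\gamma_2$ vector as $Re^{2\pi i\Theta}$, where $\mathbb P(R>r)=e^{-r^2/2}$ and $\Theta$ is uniform on $\mathbb T$ and independent of $R$. Let $V$ be the fractional part of $\log_bR-\Theta$. It is uniform and independent of $R$. Put $\xi=Rb^{-V}$, so that $\log_b\xi\equiv\Theta\pmod 1$.

The pair $(\xi,R)$ has density $re^{-r^2/2}/(x\log b)$ on $\{0<x<r<bx\}$. Given $\xi=x$, the variable $e^{-R^2/2}$ is therefore uniform between $e^{-b^2x^2/2}$ and $e^{-x^2/2}$. Define $x(s)$ and $r(x,w)$ by

$$\mathbb P(\xi>x(s))=\Phi(-s),\qquad e^{-r^2/2}=u\,e^{-x^2/2}+(1-u)\,e^{-b^2x^2/2},\quad u=\Phi(w), \tag{C.1}$$

and set $S(s,w)=r(x(s),w)\exp(2\pi i\log_bx(s))$. Under $\gamma_2$ the pair $(x,r)$ has the law of $(\xi,R)$, so $S$ preserves $\gamma_2$. The map is smooth. Since $r/b<x<r$, the radius and angle of $S(s,w)$ determine $x$, and then $s$ and $w$. So $S$ is injective.

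*Derivatives.* Let $v(x)=\mathbb P(\xi>x)=\mathbb E\exp(-b^{2V}x^2/2)$. Then $-v'\ge xv$ and $v\ge e^{-b^2x^2/2}$. By Lemma A.6,

$$x'(s)=\frac{\iota(v)}{-v'}\le\frac{\sqrt{2\log(1/v)}}{x}\le b .$$

Note that $J(e^{-r^2/2})=re^{-r^2/2}$. Differentiating (C.1) in $x$ and using the concavity of $J$ gives

$$J(e^{-r^2/2})\,\partial_xr=uJ(e^{-x^2/2})+(1-u)\,b\,J(e^{-b^2x^2/2})\le b\,J(e^{-r^2/2}),$$

so $0\le\partial_xr\le b$.

Next put $y_0=e^{-(b^2-1)x^2/2}$ and $y=e^{-(r^2-x^2)/2}=(1-y_0)u+y_0$. Differentiating in $w$ and using $J(1)=0$ gives

$$r\,y\,|\partial_wr|=(1-y_0)\,\iota(u)\le(1-y_0)J(u)+y_0J(1)\le J(y)=y\sqrt{r^2-x^2}.$$

Hence $|\partial_wr|\le\sqrt{1-b^{-2}}=1/\sqrt2$.

*Conclusion.* The radial part of $dS$ is at most $2|ds|+|dw|/\sqrt2$. The tangential part is $2\pi r\,x'(s)|ds|/(x\log b)\le(8\pi/\log2)|ds|$. Since $(p+q)^2\le21p^2+\frac{21}{20}q^2$ and $(8\pi/\log2)^2<1315$,

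$$|dS|^2\le(84+1315)\,ds^2+\tfrac{21}{40}\,dw^2 .$$

Integrating along a segment gives (3.1). □

### C.2 Proof of Isotropy from Optimality

*Proof of Theorem 3.2.* Let $G$ first rotate into an eigenbasis of $\Sigma(f)$ and then apply $S$, with $s$ the coordinate of $e_1$ and $w$ the coordinate of $e_d$. The other coordinates stay fixed. Predict $G(f(Y))$ by $G(P_f)$. By (3.1),

$$d\,\mathcal R(G\circ f)\le\mathbb E|G(f(Y))-G(P_f)|^2\le d\,\mathcal R(f)+1399\,e_1-\tfrac{19}{40}\,e_d .$$

The first claim follows because $1399\le\frac{19}{40}\cdot3000$. The others follow from $\mathcal R(G\circ f)\ge\mathcal R^\star$. □

### C.3 Flattening a Spectrum

We first turn two Gaussian coordinates into one Gaussian coordinate and one angle. We then repeat this step until no Gaussian coordinate carries a large error.

**Lemma C.1 (Winding).** Let $h>0$ and $L^2=1+h^2/(2\pi)$. There is a smooth injective map $(s,w)\mapsto(z,\theta)\in\mathbb R\times\mathbb T$ that pushes $\gamma_2$ to $\gamma_1\otimes\mathrm{Unif}(\mathbb T)$ and satisfies

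$$|dz|\le L|ds|+\sqrt2\,h|dw|,\qquad|d\theta|\le(L/h)|ds|.$$

*Proof.* Let $N\sim\gamma_1$ and $\Theta\sim\mathrm{Unif}(\mathbb T)$ be independent. Let $V$ be the fractional part of $N/h-\Theta$, and put $\xi=N-hV$. Then $V$ is uniform and independent of $N$, and $\xi/h\equiv\Theta\pmod1$. Given $\xi=x$, the variable $N$ is a Gaussian conditioned on $[x,x+h]$. Define $x=x(s)$, $z$ and $\theta$ by

$$\mathbb P(\xi\le x)=\Phi(s),\qquad\Phi(z)=(1-u)\Phi(x)+u\,\Phi(x+h),\qquad\theta=x/h\bmod1,$$

where $u=\Phi(w)$. This map is smooth, and under $\gamma_2$ the pair $(z,\theta)$ has the law of $(N,\Theta)$. It is injective because $z-h<x<z$.

The variable $\xi$ has the law of $N-h\Phi(N')$ with $(N,N')\sim\gamma_2$. This is an $L$-Lipschitz function of $(N,N')$, so Fact A.1 gives $x'(s)\le L$. By the concavity of $\iota$,

$$0\le\partial_xz=\frac{(1-u)\,\iota(\Phi(x))+u\,\iota(\Phi(x+h))}{\iota(\Phi(z))}\le1 .$$

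Finally $\partial_wz=\iota(u)/p$, where $p=\varphi(z)/(\Phi(x+h)-\Phi(x))$ is the conditional density at $z$. The reflection $(x,z,u)\mapsto(-x-h,-z,1-u)$ preserves this ratio, so we may assume $\lambda:=-z\ge0$. The conditional density at $z+t$ is at most $pe^{\lambda t}$. The mass to the left of $z$ is $u$, which gives $u\le ph$ and $\lambda u\le p$. The mass to the right then obeys

$$1-u\le p\int_0^he^{pt/u}\,dt=u\,(e^{ph/u}-1).$$

Thus $ph/u\ge\max\{1,\log(1/u)\}\ge\sqrt{\log(1/u)}$. Lemma A.6 now gives $\iota(u)\le\sqrt2\,ph$. □

**Lemma C.2 (Flattening).** Let $a_1,\dots,a_d>0$ have geometric mean $g$. There are an integer $0\le m<d$ and a smooth injective map $F:\mathbb R^d\to\mathbb R^{d-m}\times\mathbb T^m$ with the following properties.

1. $F$ pushes $\gamma_d$ to $\gamma_{d-m}\otimes\mathrm{Unif}(\mathbb T^m)$.
2. The angles depend on at most $2m$ input coordinates.
3. If $F(y)=(z,\theta)$ and $F(y')=(z',\theta')$, then

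$$|z-z'|^2+8\pi^2|\theta-\theta'|^2\le200\,g\sum_{i=1}^d\frac{(y_i-y_i')^2}{a_i}. \tag{C.2}$$

*Proof.* We maintain a list of angles and a list of real coordinates whose weights have geometric mean $g$. At the start there are no angles, and $y_i$ has weight $a_i$. We track the quadratic form

$$\mathcal Q=\sum_{\text{real }z}\frac{dz^2}{\text{weight}(z)}+\frac{8\pi^2}{200\,g}\sum_{\text{angles }\theta}d\theta^2 .$$

Suppose a real coordinate $w$ has weight $\beta>200g$. Then another one, $s$, has weight $\alpha<g$. Apply Lemma C.1 to $(s,w)$ with $h^2=\alpha/(2.2\,g)$, so that $L^2<1.08$. Give the new real coordinate $z$ the weight $\alpha\beta/g$, which keeps the geometric mean at $g$.

From $(p+q)^2\le11p^2+1.1q^2$ we get $dz^2\le11L^2ds^2+(\alpha/g)\,dw^2$. Therefore

$$\frac{dz^2}{\alpha\beta/g}+\frac{8\pi^2d\theta^2}{200\,g}\le L^2\Big(\frac{11}{200}+\frac{2.2\cdot8\pi^2}{200}\Big)\frac{ds^2}\alpha+\frac{dw^2}\beta\le\frac{ds^2}\alpha+\frac{dw^2}\beta,$$

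because $1.08\,(0.055+0.869)<1$. So $\mathcal Q$ does not increase.

Each step removes one real coordinate, so after some $m<d$ steps all weights are at most $200g$. This gives the differential form of (C.2), which we integrate along a segment. Each step is injective and keeps the coordinates independent with the stated laws. It also involves at most two input coordinates not used before. □

### C.4 Proof of the Geometric-Mean Law

We convert the angles back to Gaussians with a chain of Box–Muller steps. Let $r(z)=\sqrt{-2\log\Phi(-z)}$. This function is positive and increasing, and $r'=\iota(u)/J(u)\le1$ with $u=\Phi(-z)$. Set $\zeta_0=z_1$ and, for $j=1,\dots,m$,

$$R_j=r(\zeta_{j-1}),\qquad(\eta_j,\zeta_j)=R_j(\cos2\pi\theta_j,\ \sin2\pi\theta_j).$$

Define $\Psi(z,\theta)=(\eta_1,\dots,\eta_m,\zeta_m,z_2,\dots,z_{d-m})$. Each step is smooth and injective and sends $\gamma_1\otimes\mathrm{Unif}(\mathbb T)$ to $\gamma_2$. Hence $\Psi\circ F$ is a Gaussian gauge.

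For two inputs, put $c_j=|e^{2\pi i\theta_j}-e^{2\pi i\theta_j'}|^2\le\min\{4,\,4\pi^2|\theta_j-\theta'_j|^2\}$. Then

$$(\eta_j-\eta_j')^2+(\zeta_j-\zeta_j')^2=(R_j-R_j')^2+R_jR_j'c_j\le(\zeta_{j-1}-\zeta_{j-1}')^2+R_jR_j'c_j .$$

Summing over $j$ gives

$$|\Psi(z,\theta)-\Psi(z',\theta')|^2\le|z-z'|^2+\sum_{j=1}^mR_jR_j'c_j. \tag{C.3}$$

The radii are unbounded, and arbitrary data may place large errors exactly where the radii are large. We break this dependence by randomizing the gauge.

*Proof of Theorem 3.4.* Rotate so that $\Sigma(f)=\operatorname{diag}(e_i)$. Choose positive numbers $a_i\ge e_i$ with geometric mean $g$, and take $F$ from Lemma C.2. Let $U=f(Y)$, let $U'$ be as in (A.1), and write $F(U)=(z,\theta)$, $F(U')=(z',\theta')$ and $c=\sum_jc_j$. Since $\mathbb E(U_i-U_i')^2\le2a_i$, (C.2) gives

$$\mathbb E|z-z'|^2+2\,\mathbb Ec\le400\,gd,\qquad\mathbb Ec\le400\,gm. \tag{C.4}$$

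For the second bound, apply (C.2) to $U$ and to the vector that agrees with $U'$ on the coordinates in item 2 and with $U$ elsewhere. If $m=0$, the gauge $F$ has risk at most $200g$ and we are done. Assume $m\ge1$.

Draw a uniform permutation $\sigma$ of $\{1,\dots,m\}$ and a uniform $\omega\in\mathbb T^m$, independently of each other and of the data. Let $G$ apply $F$, replace $\theta$ by $(\theta_{\sigma(j)}+\omega_j)_j$, and then apply $\Psi$. Every realization of $G$ is a smooth Gaussian gauge.

Fix $U$, $U'$ and $\sigma$. Over $\omega$, the angles fed to the chain for $U$ are independent and uniform, and $R_j$ is independent of the $j$th one, $\vartheta_j$. We have $R_{j+1}\le r(0)+R_j(\sin2\pi\vartheta_j)_+$ and $\mathbb E(\sin2\pi\vartheta_j)_+^2=\frac14$. In $L^2(\omega)$ this gives $\|R_{j+1}\|\le r(0)+\frac12\|R_j\|$, and so

$$\|R_j\|\le b_j:=2r(0)+2^{1-j}R_1 .$$

The numbers $b_j$ do not depend on $\sigma$. Put $T=R_1^2/2$. Since $r(0)^2=2\log2$,

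$$\sum_jb_j^2\le16m\log2+\tfrac83R_1^2\le12m+6T.$$

The same holds for $U'$, with $T'$ in place of $T$. In (C.3), use $R_jR_j'\le(R_j^2+R_j'^2)/2$, average over $\omega$, and then use $\mathbb E_\sigma c_{\sigma(j)}=c/m$. This yields

$$\mathbb E_{\sigma,\omega}|G(U)-G(U')|^2\le|z-z'|^2+12c+\frac3m(T+T')\,c .$$

Now average over the data. Both $T$ and $T'$ are standard exponential, and $c\le4m$. With $t=\log(1/g)$, (C.4) gives

$$\mathbb E[Tc]\le t\,\mathbb Ec+4m\,\mathbb E(T-t)_+\le400\,gmt+4gm,$$

and likewise for $T'$. Therefore

$$\mathbb E|G(U)-G(U')|^2\le2400\,gd+2400\,gt+24\,g .$$

Some realization of $(\sigma,\omega)$ does at least as well as this average. Dividing by $2d$ and using (A.1) proves the first claim.

The lower bound in (3.2) is the inequality of arithmetic and geometric means. If $\Gamma^\star<1$, the upper bound follows by letting $g\downarrow\Gamma^\star$. If $\Gamma^\star=1$, it follows from $\mathcal R^\star\le1$. □

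### C.5 Proof of the Determinantal Inequality

*Proof of Theorem 4.1.* We compare the given world with a noisier one in which all latents from the $k$th onward are erased.

Let $u$ be any $k$-dimensional Gaussian teacher. Put $\lambda=a_k$ and $t_i=\min\{1,a_i/\lambda\}$, so that $t_i=1$ for $i\ge k$. For a multi-index $\alpha$, let

$$\psi_\alpha(s)=1-\prod_i(1-st_i)^{\alpha_i},\qquad0\le s\le1 .$$

The second derivative of the product is a sum of nonnegative terms, and it is positive on $[0,1)$ when $|\alpha|\ge2$. So $\psi_\alpha$ is concave, strictly when $|\alpha|\ge2$, and $\psi_\alpha(0)=0$. Because $a_i\ge\lambda t_i$,

$$1-\prod_i(1-a_i)^{\alpha_i}\ \ge\ \psi_\alpha(\lambda)\ \ge\ \lambda\,\psi_\alpha(1). \tag{C.5}$$

By Fact A.3, $\Sigma_a(u)\succeq\lambda\,\Sigma_t(u)$.

In the Gaussian world with noise levels $t_i$, the context and target have mutual information $-\frac12\sum_{i\le k}\log t_i$. Data processing and Fact A.5 give $\det\Sigma_t(u)\ge t_1\cdots t_k$. Therefore

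$$\det\Sigma_a(u)\ge\det(\lambda\Sigma_t(u))\ge\lambda^kt_1\cdots t_k=a_1\cdots a_k. \tag{C.6}$$

To obtain (4.1), let $u$ list the coordinates of $f$ along the first $k$ eigenvectors of $\Sigma(f)$. The teachers $Q(Y_1,\dots,Y_d)^\top$ attain equality, so $\Gamma^\star=g$.

Now suppose $\Gamma(f)=g$, and take $k=d$ and $u=f$. Equality in (C.6) forces $\Sigma_a(f)=\lambda\Sigma_t(f)$. Hence $f_\alpha=0$ whenever the two ends of (C.5) differ. They differ for $|\alpha|\ge2$, because $0<\lambda<1$. They also differ for the linear term $Y_i$ with $i>d$, because $a_i>\lambda$. Since $f$ is centered, it is a linear function of $Y_1,\dots,Y_d$. Its covariance is $I_d$, so its matrix is orthogonal. □

### C.6 Proof of the Optimal Risk

*Proof of Theorem 4.2.* The lower bound follows from Theorem 4.1. For the upper bound, let $A=\operatorname{diag}(a_1,\dots,a_d)$, take $F$ from Lemma C.2, and set $G=\Psi\circ F$.

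Put $M=\operatorname{diag}(I_{d-m},8\pi^2I_m)$. By (C.2), $\|M^{1/2}DF\,A^{1/2}\|_{\rm op}^2\le200g$, and so $DF\,A\,DF^\top\preceq200g\,M^{-1}$. Applying Fact A.2 given $X$ to each linear functional of $G$ gives

$$\Sigma(f)\preceq\mathbb E[DG\,A\,DG^\top]\preceq200\,g\,B,\qquad B:=\mathbb E[D\Psi\,M^{-1}D\Psi^\top].$$

The last expectation is under $\gamma_{d-m}\otimes\mathrm{Unif}(\mathbb T^m)$. It remains to show $B\preceq I_d$, which is immediate if $m=0$. Write $\|v\|^2=v^\top M^{-1}v$.

*Diagonal entries.* The variable $\zeta_{j-1}$ does not involve $\theta_j$, so

$$\|\nabla\zeta_j\|^2=r'(\zeta_{j-1})^2\sin^2(2\pi\theta_j)\,\|\nabla\zeta_{j-1}\|^2+\tfrac12R_j^2\cos^2(2\pi\theta_j).$$

Since $r'\le1$ and $\mathbb ER_j^2=2$, we get $\mathbb E\|\nabla\zeta_j\|^2\le\frac12\mathbb E\|\nabla\zeta_{j-1}\|^2+\frac12$. The same bound holds for $\mathbb E\|\nabla\eta_j\|^2$. As $\|\nabla\zeta_0\|=1$, all these entries are at most one. The entries for $z_2,\dots,z_{d-m}$ equal one.

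*Off-diagonal entries.* The shift $\theta_j\mapsto\theta_j+\frac12$ negates $\eta_j$ and fixes $\eta_i$ for $i<j$. The reflection $\theta_m\mapsto-\theta_m$ negates $\zeta_m$ and fixes every $\eta_j$. Both maps are measure-preserving isometries, so the corresponding entries vanish. Each of $z_2,\dots,z_{d-m}$ appears in only one output. Hence $B$ is diagonal and $B\preceq I_d$. □

### C.7 Proof of the Sharp Constant

*Proof of Theorem 4.4.* The lower bound follows from Theorem 4.1. For the upper bound, the most predictable latents select a random codeword, and the others fill the space around it.

Let $\mathcal S=\{i\le d:a_i<g\}$ and $\mathcal T=\{1,\dots,d\}\setminus\mathcal S$. For $i\in\mathcal T$ put $\tau_i=g/a_i\le1$. By the definition of $g$,

$$\mathcal I:=\tfrac12\sum_{i\in\mathcal T}\log(1/\tau_i)=\tfrac12\sum_{i\in\mathcal S}\log(g/a_i).$$

*A predictable index.* For $i\in\mathcal S$ let $m_i=\lceil d^{-2}\sqrt{g/a_i}\,\rceil$. The index $W=(\lfloor m_i\Phi(Y_i)\rfloor)_{i\in\mathcal S}$ is uniform on $M=\prod_im_i$ values, and $\log M\ge\mathcal I-2k\log d$. Let $Z_i$ be $\Phi^{-1}$ of the fractional part of $m_i\Phi(Y_i)$. Then $Z\sim\gamma_k$ is independent of $(W,Y_{\mathcal T})$.

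Let $Y'$ be a conditionally independent copy of $Y$ given $X$, with index $W'$. The midpoint $(Y_i+Y_i')/2$ has density at most $\pi^{-1/2}$ and is independent of $Y_i-Y_i'\sim N(0,2a_i)$. A fixed point therefore separates $Y_i$ from $Y_i'$ with probability at most $\sqrt{a_i}$. Coordinate $i$ has $m_i-1\le d^{-2}a_i^{-1/2}$ cell boundaries, so $\mathbb P(W\ne W')\le1/d$.

*A codebook.* Draw $C_1,\dots,C_M$ independently from $N(0,\operatorname{diag}(1-\tau_i))$ on $\mathbb R^{\mathcal T}$. Put

$$V=C_W+(\sqrt{\tau_i}\,Y_i)_{i\in\mathcal T},$$

and let $\mu_C$ be the law of $V$ given the codebook. Let $\ell(c,\cdot)$ be the density of $N(c,\operatorname{diag}\tau_i)$ with respect to $\gamma=\gamma_{|\mathcal T|}$. Then $\mathbb E\,\ell(C_j,v)=1$ for every $v$, and $\mu_C$ has density $M^{-1}\sum_j\ell(C_j,\cdot)$. By symmetry we may condition on $W=1$. Jensen's inequality over the other codewords gives

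$$\mathbb E_C\,\mathrm{KL}(\mu_C\|\gamma)\le\mathbb E\log\Big(1+\frac{\ell(C_1,V)}M\Big)\le\log2+\mathbb E\big(\log\ell(C_1,V)-\log M\big)_+ .$$

Here $\log\ell(C_1,V)=\mathcal I+\frac12\sum_{i\in\mathcal T}(V_i^2-Y_i^2)$. The last term has mean zero and variance $\sum_i(1-\tau_i)\le d$. The expected divergence is thus at most $\log2+2k\log d+\sqrt d$.

Averaged over codebooks, we also have $\frac12\mathbb E|C_W-C_{W'}|^2\le d\,\mathbb P(W\ne W')\le1$. So we can fix a codebook with

$$\mathrm{KL}(\mu_C\|\gamma)+\tfrac12\mathbb E|C_W-C_{W'}|^2\le\Delta .$$

*The teacher.* The pair $(W,W')$ is independent of the centered vector $Y_{\mathcal T}-Y'_{\mathcal T}$. By (A.1),

$$\mathbb E\big|V-\mathbb E[V\mid X]\big|^2\le\sum_{i\in\mathcal T}\tau_ia_i+\Delta\le gd+\Delta .$$

Fact A.4 gives a map $T$ with $T(V)\sim\gamma$ and $\mathbb E|T(V)-V|^2\le2\Delta$. Then $f(Y)=(T(V),Z)$ is a Gaussian teacher. Predict it by $(\mathbb E[V\mid X],0)$. The triangle inequality in $L^2$ and the bound $k\le\Delta$ give

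$$\sqrt{d\,\mathcal R(f)}\le\sqrt{gd+\Delta}+\sqrt{2\Delta}+\sqrt k\le\sqrt{gd}+4\sqrt\Delta .$$

Dividing by $\sqrt d$ completes the proof. □

### C.8 Proof of the Optimality Condition

*Proof of Corollary 4.5.* Since $\Delta/d\to0$ and $g$ is bounded below, Theorem 4.4 gives $\mathcal R^\star/g\to1$.

Write $\mathcal R(f)=(1+\delta)g$ and $x_i=e_i/g$. By Theorem 4.1, $\prod_ix_i\ge1$, so $\frac1d\sum_i\sqrt{x_i}\ge1$. Hence $\frac1d\sum_i(\sqrt{x_i}-1)^2\le\delta$. We also have $\frac1d\sum_i(\sqrt{x_i}+1)^2\le2(2+\delta)$. The triangle and Cauchy–Schwarz inequalities give

$$g\,\delta\ \le\ \tfrac1d\big\|\operatorname{Cov}(P_f)-(1-g)I_d\big\|_*=\frac gd\sum_i|x_i-1|\ \le\ g\sqrt{2\delta(2+\delta)} .$$

The middle term therefore tends to zero exactly when $\delta$ does, which is the condition $\mathcal R(f)/\mathcal R^\star\to1$. □
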